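# THE PRICE OF ROBUSTNESS IN THE BINOMIAL MODEL

Claude

*Autonomous unpublished manuscript*

We solve Hampel's problem for the binomial$(m,\pi)$ model without assuming asymptotic linearity. That is, over all Fisher consistent functionals of the relative frequencies, we minimize the local asymptotic mean squared error at the model subject to a bound on the first order bias under contamination. The solution clips the maximum likelihood estimator (MLE) rather than the score function. Under gross errors it is strictly more efficient than the optimal $M$-estimator whenever $m\ge2$ and the bound excludes the MLE, and it can be chosen to have maximum bias nowhere larger than that of the $M$-estimator. We then let $m$ grow, after the sample size, with $\pi$ fixed and the bound within a constant factor of the smallest possible one. The relative excess risk, which for $M$-estimators stays away from zero, is $2^{-m+O(\sqrt m)}$ under gross errors or under truncation. When classes can be inflated and deflated together, it is of order $e^{-\Theta(\lambda)}$ if the bound exceeds its minimum by a proportion of order $\lambda/\sqrt m$, and we find its limit for fixed $\lambda$.

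*AMS 2020 subject classifications.* Primary 62F35, 62F12.

*Key words and phrases.* Change-of-bias function, $E$-estimation, efficiency, Hampel's problem, maximum bias, $M$-estimation, truncation.

## 1. Introduction.

Let $f_n(k)$, $k=0,\ldots,m$, be the relative frequencies of $n$ independent counts, to which we wish to fit the binomial probabilities

$$p_\pi(k)=\binom mk\pi^k(1-\pi)^{m-k},\qquad 0<\pi<1,$$

with $m$ known. We consider estimators $T(f_n)$, where the functional $T$ takes values in $[0,1]$, does not depend on $n$, and is Fisher consistent: $T(p_\pi)=\pi$. Our question is how much efficiency at the model such an estimator must give up in order to have small bias under contamination.

The classical answer is that of Hampel [7]. Among $M$-estimators whose influence functions obey a given bound, the variance is minimized by clipping the score. Victoria-Feser and Ronchetti [21] obtain the same optimum in a larger class of asymptotically linear estimators for grouped data. At the smallest feasible bound the solution is a discrete median (Maronna and Yohai [12]), whose efficiency for large $m$ is about $0.64$.

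Ruckstuhl and Welsh [19] gave a reason to doubt that this answer is final. Their $E$-estimators with tuning constant $c_2=1$ have a change-of-bias function which is nonlinear in the contaminating distribution. Against point contamination they improve on the $M$-estimators by a factor of about three. The advantage does not extend to all contaminating distributions, and gross errors and truncation call for incompatible tuning constants. This suggests a question which does not seem to have been asked. If nonlinear functionals are admitted, and the bias must be controlled for *every* contaminating distribution, what is the solution of Hampel's problem?

We formulate the problem in Section 2 for gross errors, for truncation and for mixtures of the two. These models give identical problems for linear estimators. In Section 3 we construct estimators by moving the MLE to the nearest value which is compatible with the bias bound, and in Section 4 we relate them to earlier work. Section 5 contains the results. Nonlinearity cannot lower the smallest feasible bias bound, but it can remove almost all of the cost of meeting it. Under gross errors the excess risk over the MLE is exactly halved when $m=2$. It is $2^{-m+O(\sqrt m)}$ for fixed $\pi$ and large $m$, even when the bound is that of the median. Under mixed contamination the median remains optimal at the smallest bound, but relaxing the bound by a proportion of order $m^{-1/2}$ gives any prescribed efficiency below one. In all of these statements $n\to\infty$ first.

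## 2. Contamination, bias and risk.

Put

$$\sigma^2=m\pi(1-\pi),\qquad \tau=\tau(\pi)=\sigma/m,\qquad x(k)=(k-m\pi)/\sigma ,$$

so that $p_{\pi+\tau a}=p_\pi\{1+ax+O(a^2)\}$. Write $\langle g,h\rangle=\sum_k g(k)h(k)p_\pi(k)$, $\langle g\rangle=\langle g,1\rangle$ and $\|g\|^2=\langle g,g\rangle$. We describe a probability function $f$ by $h=f/p_\pi-1$, which satisfies $\langle h\rangle=0$. The MLE is

$$\hat\pi(f)=m^{-1}\sum_k kf(k)=\pi+\tau\langle x,h\rangle .$$

With $q,q_1,q_2$ arbitrary probability functions and $\gamma,\gamma_1,\gamma_2\ge0$, we consider three forms of contamination of size $\gamma$. The last column gives the smallest $\gamma$ for which $f$ has the stated form.

| Model | Form of $f$ | Smallest $\gamma$ |
|---|---|---|
| gross errors | $p_\pi+\gamma(q-p_\pi)$ | $r_{\rm ge}(h)=\max_k\{-h(k)\}$ |
| truncation | $p_\pi-\gamma(q-p_\pi)$ | $r_{\rm tr}(h)=\max_k h(k)$ |
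| mixed | $p_\pi+\gamma_1(q_1-p_\pi)-\gamma_2(q_2-p_\pi)$, $\gamma=\gamma_1+\gamma_2$ | $r_{\rm mix}(h)=\min_c\langle\lvert h-c\rvert\rangle$ |

In the second model, mass is removed from some classes and the remainder is renormalized. The function $r_{\rm ge}$ underlies the mixture index of fit of Rudas, Clogg and Lindsay [20]. We write $r$ for any of the three functions.

The standardized *sensitivity* of $T$ is

$$S(T,\pi)=\limsup_{f\to p_\pi}\frac{|T(f)-\pi|}{\tau\,r(f/p_\pi-1)} .$$

Under gross errors, $\tau S$ is the upper slope at $\gamma=0$ of the maximum bias

$$B(T,\pi,\gamma)=\sup_q|T\{(1-\gamma)p_\pi+\gamma q\}-\pi| .$$

If $T$ is Lipschitz and directionally differentiable, this slope is the quantity $\sup_q|CoB(p_\pi,q)|$ of [19].

A nonlinear estimator need not be asymptotically Gaussian or centered, and it may be superefficient. We therefore measure its performance at the model by the local maximum risk

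$$V(T,\pi)=\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \sup_{|\theta-\pi|<\delta}\frac{n\,\mathrm E_\theta\{T(f_n)-\theta\}^2}{\tau(\theta)^2}.$$

The MLE has $V=1$. We call $V-1$ the excess risk and $1/V$ the efficiency. The problem is to minimize $V$ subject to $S\le\beta$.

We recall the linear solution. Standardized influence functions form the affine space

$$\mathcal A=\{\psi:\langle\psi\rangle=0,\ \langle\psi,x\rangle=1\}.$$

Say that $T$ is *linear at $\pi$* with influence function $\psi\in\mathcal A$ if

$$T(f)=\theta+\tau\sum_k\psi(k)\{f(k)-p_\theta(k)\}+o(\|f-p_\theta\|)\quad\text{as }(\theta,f)\to(\pi,p_\pi). \tag{2.1}$$

This holds for an $M$-estimator which is continuous at $p_\pi$ and whose score function, normalized to lie in $\mathcal A$, is continuous in the parameter. Under (2.1), $S=\max|\psi|$ in all three models and $V=1+\|\psi-x\|^2$.

Since $1=\langle\psi,x-c\rangle$ for every $c$, we have

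$$\max|\psi|\ \ge\ \beta_0=\beta_0(\pi)=1/\min_c\langle|x-c|\rangle\ \ge\ 1 .$$

The value $\beta_0$ is attained only by $\psi_{\rm med}$, which equals $\beta_0\,\mathrm{sign}(k-k_0)$ away from a median $k_0$ of $p_\pi$ and is determined at $k_0$ by $\langle\psi_{\rm med}\rangle=0$. For $\beta\ge\beta_0$, let $\psi_\beta$ be the point of $\{\psi\in\mathcal A:|\psi|\le\beta\}$ nearest to $x$. This is Hampel's solution, and it has the form

$$\psi_\beta=\max\{-\beta,\min(\beta,b_0+b_1x)\},\qquad b_1>0. \tag{2.2}$$

Its excess risk is $D_{\rm lin}=\|\psi_\beta-x\|^2$. Since $D_{\rm lin}\ge\langle(|x|-\beta)_+^2\rangle$, it stays away from zero when $m\to\infty$ with $\pi$ fixed and $\beta$ bounded.

## 3. Clipped maximum likelihood estimators.

A distribution near the model is a contaminated version of many binomial distributions, and the bias bound at each of them restricts the value of $T$. For $\langle h\rangle=0$, the first order restrictions on $\{T(f)-\pi\}/\tau$ define the interval with endpoints

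$$L(h)=\sup_a\{a-\beta r(h-ax)\},\qquad U(h)=\inf_a\{a+\beta r(h-ax)\}. \tag{3.1}$$

When $\beta\ge\beta_0$ this interval contains $\langle\psi_\beta,h\rangle$, because $|\langle\psi_\beta,h-ax\rangle|\le\beta r(h-ax)$.

Define $\Delta(h)$ by letting $\langle x,h\rangle+\Delta(h)$ be the point of $[L(h),U(h)]$ nearest to $\langle x,h\rangle$. The correction $\Delta$ is positively homogeneous and is unchanged when a multiple of $x$ is added to $h$. Given a continuous bound $\beta(\cdot)\ge\beta_0(\cdot)$, the *locally clipped MLE* is

$$T_*(f)=\hat\pi+\tau(\hat\pi)\,\Delta(f/p_{\hat\pi}-1), \tag{3.2}$$

where $\hat\pi=\hat\pi(f)$ and $\Delta$ is computed at $\hat\pi$ and $\beta(\hat\pi)$. We truncate (3.2) to $[0,1]$, and put $T_*=\hat\pi$ if $\hat\pi$ is $0$ or $1$.

Under gross errors there is also a global construction. Let $T_0$ be any Fisher consistent functional, put $\gamma(f,\theta)=\max_k\{1-f(k)/p_\theta(k)\}$, and form

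$$J(f)=\bigcap_{0<\theta<1}\bigl[\theta-B\{T_0,\theta,\gamma(f,\theta)\},\ \theta+B\{T_0,\theta,\gamma(f,\theta)\}\bigr].$$

This interval contains $T_0(f)$. The *globally clipped MLE* $T_1(f)$ is the point of $J(f)$ nearest to $\hat\pi(f)$. It lies between $\hat\pi(f)$ and $T_0(f)$.

To describe the limit laws, let $\xi_0,\ldots,\xi_m$ be independent standard normal variables and set

$$H(k)=\xi_k/\sqrt{p_\pi(k)},\qquad N=\langle x,H\rangle,\qquad R=H-\langle H\rangle-Nx .$$

Under the model, $n^{1/2}(f_n/p_\pi-1)$ converges in distribution to $Nx+R$. The standard normal variable $N$ is the limiting error of the MLE and is independent of the residual $R$. We put

$$D(\pi,\beta)=\mathrm E\,\Delta(R)^2=\mathrm E\,U(R)_-^2+\mathrm E\,L(R)_+^2, \tag{3.3}$$

and attach a subscript to indicate the contamination model. The symmetry of $R$ and the nesting of the intervals give

$$D_{\rm ge}=D_{\rm tr}\le D_{\rm mix}\le D_{\rm lin}.$$

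## 4. Relationship to other approaches.

**4.1. $M$-estimation.** Huber [10] showed that the median has minimax bias for normal location. Martin and Zamar [13] minimized the maximum bias subject to an efficiency constraint within the class of location $M$-estimators. Maronna and Yohai [12] found the $M$-estimator of least sensitivity for families on the integers. Rieder [17] gives the corresponding theory for asymptotically linear estimators on shrinking neighborhoods. In these works, the compromise between variance and bias is sought within a class of linear estimators. Our lower bound requires no smoothness of $T$.

**4.2. Minimum distance and minimum disparity estimators.** Donoho and Liu [3] and He and Simpson [8] studied the bias of arbitrary functionals. The latter paper is the closest to ours in outlook. It gives general lower bounds on bias and shows that locally linear estimators fail to be bias minimax in higher dimensions. The feasibility statement in Theorem 1(c) is a local version of this type of bound. Our concern is the efficiency which can be retained at a given bias, and here linearity is restrictive even for one parameter.

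Smooth minimum disparity estimators (Lindsay [11]) are efficient but have the sensitivity of the MLE. Welz [22] studies robust estimators and their maximum bias in general categorical models. Roy, Basu, Ghosh and Basu [18] find the best variance for a given breakdown point within a family of divergences.

**4.3. Limited translation and adaptive estimators.** Restricting how far one estimator may move from another is an idea of Hodges and Lehmann [9], Efron and Morris [4] and Bickel [1]. In (3.2) the permitted distance is determined by the residuals. The formulas (3.1) have the form of the extremal Lipschitz extensions of McShane [14]. Gervini and Yohai [6] combine full efficiency with a high breakdown point in regression by adaptive reweighting. Fraiman, Yohai and Zamar [5] treat criteria which involve the variance under contamination, which we do not consider.

## 5. Some properties of the clipped estimators.

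We solve the problem for fixed $m$ in Subsection 5.1 and evaluate the solution for large $m$ in Subsection 5.2. All proofs are in the Appendix.

**5.1. Optimality.** We first express the interval (3.1) in terms of influence functions.

**LEMMA 1.** *Let $\beta\ge\beta_0(\pi)$ and $\langle h\rangle=0$. Then*

$$U(h)=\max_{\psi\in\Psi}\langle\psi,h\rangle,\qquad L(h)=\min_{\psi\in\Psi'}\langle\psi,h\rangle .$$

*Under gross errors, $\Psi=\{\psi\in\mathcal A:\psi\le\beta\}$ and $\Psi'=\{\psi\in\mathcal A:\psi\ge-\beta\}$. Under truncation these sets are interchanged, and under mixed contamination both are replaced by their intersection. The functions $L$, $U$ and $\Delta$ are jointly continuous in $(\pi,\beta,h)$, and $D$ is continuous in $(\pi,\beta)$.*

**THEOREM 1.** *Fix $m$ and one of the three contamination models, and let $\beta(\cdot)$ be continuous on $(0,1)$. Call a Fisher consistent functional $T$ feasible if $S(T,\theta)\le\beta(\theta)$ for all $\theta$.*

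(a) *If $\beta\ge\beta_0$ everywhere, then every feasible $T$ satisfies*

$$V(T,\pi)\ge1+D\{\pi,\beta(\pi)\}\quad\text{for all }\pi .$$

(b) *In this case $T_*$ is feasible and attains the bound for all $\pi$. Under $p_\pi$, $n^{1/2}\{T_*(f_n)-\pi\}/\tau$ converges in distribution to $N+\Delta(R)$.*

(c) *If $\beta(\pi)<\beta_0(\pi)$ for some $\pi$, no functional is feasible.*

The optimum can be reached without any loss of protection against gross errors of fixed size.

**THEOREM 2.** *For any Fisher consistent $T_0$, the globally clipped MLE satisfies*

$$B(T_1,\theta,\gamma)\le B(T_0,\theta,\gamma)\quad\text{for all }0<\theta<1,\ 0\le\gamma\le1 .$$

*If $m\ge2$, $\beta_0\le\beta\le\max|x|$, and $T_0$ is linear at $\pi$ with influence function $\psi_\beta$, then $V(T_1,\pi)=1+D_{\rm ge}(\pi,\beta)$.*

The MLE has sensitivity $\max|x|$, so the following result covers every feasible bound which excludes it.

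**COROLLARY 1.** *If $m\ge2$ and $\beta_0\le\beta<\max|x|$, then $0<D_{\rm ge}<D_{\rm lin}$. If in addition $m=2$, then $D_{\rm ge}=D_{\rm lin}/2$.*

For $m=2$ and $\pi<1/2$, the optimal estimator is, to first order, simply the smaller of the MLE and Hampel's estimator.

**5.2. Large numbers of trials.** Fix $\pi\in(0,1)$ and $K\ge2$. The constants $c,C>0$ below depend only on $\pi$ and $K$.

**THEOREM 3.** *For all sufficiently large $m$ and all $\beta_0\le\beta\le K$,*

$$2^{-m}e^{-C\sqrt m}\ \le\ D_{\rm ge}=D_{\rm tr}\ \le\ 2^{-m}e^{C\sqrt m}.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. As $m\to\infty$, $\beta_0$ tends to $\beta_\infty=1/\{2\phi(0)\}\approx1.253$, and the excess risk of the median tends to $\nu^2=\beta_\infty^2-1\approx0.571$.

**THEOREM 4.** *Put $\lambda=\sigma(\beta-\beta_0)$.*

(a) *For all sufficiently large $m$ and all $\beta_0\le\beta\le K$,*

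$$c\,e^{-C\lambda}\ \le\ D_{\rm mix}\ \le\ C\,e^{-c\lambda}.$$

(b) *Suppose that $m\to\infty$ and $\lambda\to\lambda_0\in[0,\infty)$. Let $Z$ be standard normal. Under mixed contamination, $\Delta(R)$ converges in distribution to $\mathrm{sign}(Z)(\nu|Z|-2\sqrt{\lambda_0})_+$, and*

$$D_{\rm mix}\to\mathrm E\bigl(\nu|Z|-2\sqrt{\lambda_0}\bigr)_+^2 .$$

**REMARK 1.** The base $2$ in Theorem 3 depends on neither $\pi$ nor $\beta$. Gross errors of size $\gamma$ can inflate any class, but they can reduce it by a proportion of at most $\gamma$. For sampling noise to resemble gross errors closely enough to move the MLE, almost every $\xi_k$ must be positive or very nearly so. Each additional class halves the probability of this event.

**REMARK 2.** One estimator can protect against either gross errors or truncation. Use the intersection of the two intervals in (3.2); it is nonempty because both contain $\langle\psi_\beta,h\rangle$. The proof of Theorem 1(b) gives sensitivity at most $\beta$ in both models and excess risk

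$$\mathrm E\max\{\Delta_{\rm ge}(R)^2,\Delta_{\rm tr}(R)^2\}\le2D_{\rm ge}.$$

The larger cost in Theorem 4 arises only when both forms of contamination occur in the same distribution.

**REMARK 3.** With $z=2\sqrt{\lambda_0}/\nu$, the limit in Theorem 4(b) is $2\nu^2\{(1+z^2)\Phi(-z)-z\phi(z)\}$. A limiting efficiency of $0.95$ corresponds to $\lambda_0\approx0.21$. The required sensitivity is thus about $\beta_0+0.21/\sigma$, which tends to that of the median, $1.25$. In the normal limit, the optimal $M$-estimator with the same efficiency has sensitivity $1.64$.

**REMARK 4.** As in Hampel's formulation, bias is a property of the functional and risk is evaluated at the model. We make no optimality claim for mean squared error under contamination which is comparable with the sampling noise. The order of limits also matters. For example, $T_1(f_n)$ equals the MLE whenever a class is empty, so for large $m$ its protection takes effect only in very large samples. Estimators whose tuning constants depend on $n$ are not covered by the lower bound.

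## 6. Discussion.

Hampel's solution is determined by two requirements, a bias bound and linearity. In the binomial model with fixed $\pi$ and many trials, almost all of its loss of efficiency under gross errors is due to the second. The nonlinearity exhibited by $E$-estimators cannot reduce the smallest worst-case sensitivity, but nonlinear functionals can attain that sensitivity at an exponentially small cost.

Linearity also conceals the differences between contamination models. A linear functional has the same sensitivity to inflation, to deflation and to both together. For general functionals and a fixed standardized bound $\beta>\beta_\infty$, the first two cost $2^{-m+O(\sqrt m)}$, while the third costs $e^{-\Theta(\sqrt m)}$.

## APPENDIX

**A. Proof of Lemma 1.** We have $\beta r(h)=\max\langle\psi,h\rangle$, where $\langle\psi\rangle=0$ and $\psi\le\beta$, $\psi\ge-\beta$ or $|\psi|\le\beta$ in the three models respectively. For gross errors this follows by writing $\psi=\beta(1-w)$ with $w\ge0$ and $\langle w\rangle=1$. Truncation is symmetric, and the mixed case is linear programming duality. A further application of duality, with $a$ the multiplier of the constraint on $\langle\psi,x\rangle$, gives the formulas for $U$ and $L$.

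The polytopes $\Psi$ and $\Psi'$ are nonempty and locally bounded, and they have closed graphs in $(\pi,\beta)$. Their equality constraints are linearly independent. Each therefore varies continuously wherever it is a single point or contains a point satisfying all its inequalities strictly.

One of these alternatives always holds. The set $\{\psi\in\mathcal A:|\psi|\le\beta\}$ equals $\{\psi_{\rm med}\}$ if $\beta=\beta_0$, and otherwise has $\psi_{\rm med}$ as a strict point. The set $\{\psi\in\mathcal A:\psi\le\beta\}$ corresponds to the densities $w$ with $\langle w,x\rangle=-1/\beta$. There is a strictly positive such density if $-1/\beta>x(0)$, and only one density otherwise. The remaining set is symmetric. This proves continuity of $L$, $U$ and $\Delta$. Continuity of $D$ follows by dominated convergence. □

**B. Proof of Theorem 1.** (a) For positive integers $i,j$, let $A_{ij}$ be the set of $\theta$ such that

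$$|T(f)-\theta|\le\{\beta(\theta)+1/i\}\,\tau(\theta)\,r(f/p_\theta-1)\quad\text{whenever }\max|f-p_\theta|<1/j,$$

with $r$ computed at $\theta$. For each $i$, these sets cover $(0,1)$. By the Lebesgue density theorem, almost every $\pi$ is, for each $i$, a density point of the closure of some $A_{ij}$. Since $V(T,\cdot)$ is upper semicontinuous and $D$ is continuous, it suffices to consider such a $\pi$.

For any real $a$ we can choose $\theta_n\in A_{ij}$ with $n^{1/2}(\theta_n-\pi)/\tau\to a$. Put $h_n=n^{1/2}(f_n/p_\pi-1)$ and $e_n=n^{1/2}\{T(f_n)-\pi\}/\tau$. Under $p_\pi$, the inequality at $\theta_n$ gives

$$|e_n-a|\le(\beta+1/i)\,r(h_n-ax)+o_p(1), \tag{B.1}$$

where $\beta=\beta(\pi)$. In particular, $e_n$ is tight.

Fix $\delta$ and take a subsequence attaining the lower limit in the definition of $V$. Along a further subsequence, $(h_n,e_n)$ converges in distribution to some $(Nx+R,e)$. Applying (B.1) for all rational $a$ and all $i$, we obtain

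$$e\in N+[L(R),U(R)]\quad\text{almost surely}.$$

The log likelihood ratio of $\pi+n^{-1/2}\tau a$ to $\pi$ is $a\langle x,h_n\rangle-a^2/2+o_p(1)$. By Fatou's lemma, the limit of the maximum risk is therefore at least $\mathrm E\{(e-a)^2\exp(aN-a^2/2)\}$ for every $a$.

Average this bound over a normal distribution for $a$ with mean zero and variance $s^2$, and put $\rho=s^2/(1+s^2)$. In the resulting joint law, $R$ retains its distribution and is independent of $N$, which now has variance $1+s^2$. Given $(N,R,e)$, the variable $a$ has mean $\rho N$ and variance $\rho$. The average is thus

$$\rho+\mathrm E(e-\rho N)^2\ \ge\ \rho+\mathrm E\,\mathrm{dist}^2\bigl\{-(1-\rho)N,\ [L(R),U(R)]\bigr\}.$$

Since $(1-\rho)N$ has mean zero and variance $1/(1+s^2)$, the right side tends to $1+D$ as $s\to\infty$.

(b) Let $(\theta,f)\to(\pi,p_\pi)$, put $h=f/p_\theta-1$, and compute all quantities at $\theta$. Then $f/p_{\hat\pi}-1=h-\langle x,h\rangle x+O(\|h\|^2)$. Homogeneity and Lemma 1 give

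$$T_*(f)=\theta+\tau\{\langle x,h\rangle+\Delta(h)\}+o(\|h\|). \tag{B.2}$$

Taking $a=0$ in (3.1) shows that the expression in braces is at most $\beta r(h)$ in absolute value. Hence $T_*$ is feasible.

By (B.2), the standardized error converges to $N+\Delta(R)$ under any sequence $\theta_n\to\pi$. Also $|T_*(f)-\theta|$ is bounded by a multiple of $\|f-p_\theta\|$, for all $f$ and all $\theta$ near $\pi$. The squared standardized errors are therefore uniformly integrable, and $V=1+D$.

(c) The set where $\beta<\beta_0$ is open, so if $T$ were feasible it would contain a point $\pi$ as in (a). Apply the argument for (B.1) to the deterministic sequence $p_\pi(1+n^{-1/2}h)$, with $a=0$ and $a=1$. This gives

$$1\le\beta\{r(h)+r(h-x)\}\quad\text{whenever }\langle h\rangle=0 .$$

Let $y=x-x(k_0)$. Take $h=y_+-\langle y_+\rangle$ for gross errors and mixed contamination, and $h=\langle y_-\rangle-y_-$ for truncation. The sum in braces is at most $\langle|y|\rangle=1/\beta_0$, a contradiction. □

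**C. Proof of Theorem 2.** If $f=(1-\gamma)p_\theta+\gamma q$, then $\gamma(f,\theta)\le\gamma$. The first assertion follows because $T_1(f)\in J(f)$ and $B$ is nondecreasing in $\gamma$.

For the second it suffices to establish (B.2) for $T_1$, with the expression in braces replaced by its limit at $\pi$. Let $\theta\to\pi$, $\varepsilon\downarrow0$ and $f=p_\theta\{1+\varepsilon h+o(\varepsilon)\}$, where $\langle h\rangle=0$. We *standardize* a number by subtracting $\theta$ and dividing by $\varepsilon\tau$. Define

$$u(\mu)=\mu+B\{T_0,\mu,\gamma(f,\mu)\},\qquad v(\mu)=\sup\bigl[T_0(g):g\ge\{1-\gamma(f,\mu)\}p_\mu\bigr],$$

where $g$ ranges over probability functions. Then $v\le u$, and the upper endpoint of $J(f)$ is $\inf u$.

Write $\mu=\theta+\varepsilon\tau a$ and $\beta'=\max\psi_\beta$, and note that $\max|\psi_\beta|=\beta$. By (2.1), uniformly for bounded $a$, the standardized values of $u(\mu)$ and $v(\mu)$ converge respectively to

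$$a+\beta r_{\rm ge}(h-ax)\qquad\text{and}\qquad a+\beta' r_{\rm ge}(h-ax).$$

Choose $A>|\langle x,h\rangle|$ so large that $h-ax$ has its unique minimum at $k=0$ for $a\le-A$ and at $k=m$ for $a\ge A$. The first displayed function is then affine on each of these half-lines and is bounded below. Its infimum $U(h)$ is therefore attained in $[-A,A]$. For $a>A$ we eventually have $u(\mu)\ge\mu>\hat\pi(f)$.

It remains to treat $\mu<\mu'=\theta-\varepsilon\tau A$. Eventually $f/p_{\mu'}$ is smallest at $k=0$. The ratio $p_{\mu'}/p_\mu$ is increasing, so $f/p_\mu$ is also smallest at $k=0$, and

$$\{1-\gamma(f,\mu)\}p_\mu=\frac{f(0)\,p_\mu}{p_\mu(0)}\le\frac{f(0)\,p_{\mu'}}{p_{\mu'}(0)}=\{1-\gamma(f,\mu')\}p_{\mu'} .$$

Consequently $u(\mu)\ge v(\mu)\ge v(\mu')$.

If $\beta'=\beta$, then $v(\mu')=u(\mu')+o(\varepsilon)$. If $\beta'<\beta$, then (2.2) and $m\ge2$ give $\psi_\beta(1)<\beta'$, whence

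$$1=\langle\psi_\beta,x-x(0)\rangle<\beta'|x(0)| .$$

The standardized value of $v(\mu')$ then tends to $A\{\beta'|x(0)|-1\}-\beta'h(0)$, which exceeds $\langle x,h\rangle$ when $A$ is large enough.

In either case, the standardized value of $\min(\hat\pi,\inf u)$ tends to $\min\{\langle x,h\rangle,U(h)\}$. The reflection $k\mapsto m-k$, $\pi\mapsto1-\pi$ gives the corresponding result for the lower endpoint. Thus the standardized value of $T_1(f)$ tends to $\langle x,h\rangle+\Delta(h)$, and we conclude as in Theorem 1(b). □

**D. Proof of Corollary 1.** By reflection, assume that $\pi\le1/2$. Call $h$ a residual if it is orthogonal to $1$ and $x$. The support of $R$ is the set of all residuals. For a residual, $\Delta(h)$ lies between $0$ and $W(h)=\langle\psi_\beta,h\rangle$, and $D_{\rm lin}=\mathrm EW(R)^2$.

Since $x$ lies outside $\Psi$ or $\Psi'$, separation gives a residual with $\Delta(h)\ne0$. Hence $D_{\rm ge}>0$.

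Suppose that $m\ge3$, so that $\mathcal A$ has dimension at least two. The function $\{I(k=m)/p_\pi(m)-1\}/x(m)$ belongs to $\mathcal A$, and its minimum is $-1/x(m)>-1\ge-\beta$. Thus $\Psi'$ has nonempty interior in $\mathcal A$, and it contains a $\psi$ for which $\psi-\psi_\beta$ and $\psi_\beta-x$ are linearly independent. Choose a residual with $W(h)>0$ and $\langle\psi-\psi_\beta,h\rangle<0$. Then $\Delta(h)=L(h)_+<W(h)$, and continuity gives $D_{\rm ge}<D_{\rm lin}$.

If $m=2$, then $\mathcal A$ is a line and

$$\beta_0\ge\frac1{\langle|x-x(1)|\rangle}=\frac{\sigma}{\pi^2+(1-\pi)^2}\ge\frac{\sigma}{1-\pi}=|x(0)| .$$

Hence $\Psi'$ contains the segment from $x$ to $\psi_\beta$. It follows that $x\notin\Psi$ and that $\psi_\beta$ is the endpoint of $\Psi$ nearest to $x$. Lemma 1 now gives $\Delta(h)=\min\{W(h),0\}$ for residuals, so $D_{\rm ge}=D_{\rm lin}/2$. □

**E. Proof of Theorem 3.** Write $p_k=p_\pi(k)$, $x_k=x(k)$ and $w_k=\sqrt{p_k}(1+|x_k|)$. Throughout the remaining proofs $m$ is large, and $c,C$ may change between occurrences.

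The local limit theorem states that $\sigma p_k-\phi(x_k)\to0$ uniformly in $k$. For $x_k\ge1$ we also have

$$p_{k+1}/p_k\le m\pi/(m\pi+\sigma)\le e^{-c/\sigma}, \tag{E.1}$$

and the reflected inequality holds for $x_k\le-1$. Hence $p_k\le C\sigma^{-1}e^{-c|x_k|}$, so that

$$\max_k w_k\le C/\sqrt\sigma,\qquad \sum_kw_k\le C\sqrt\sigma. \tag{E.2}$$

*Upper bound.* By (3.3) and reflection, it suffices to bound $\mathrm EU(R)_-^2$. Suppose that $U(R)<0$, and let $a=-u$ attain the infimum in (3.1). Then $|U(R)|\le u$ and $r_{\rm ge}(R+ux)\le u/\beta\le u$. Thus

$$R(k)\ge-u(1+x_k)\quad\text{for all }k .$$

Let $I$ be the indicator of $\{x\le-2\}$, and put $g=I-\langle I\rangle-\langle I,x\rangle x$. Then $\|g\|\le1$, $|g|\le1+|x|$ and

$$\langle g,H\rangle=\langle I,R\rangle\ge u\langle I\rangle\ge cu .$$

Set $M=\max(|\langle H\rangle|,|N|,|\langle g,H\rangle|)$. Since $H=R+\langle H\rangle+Nx$, we have shown that $U(R)<0$ implies

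$$|U(R)|\le CM\qquad\text{and}\qquad\xi_k\ge-CMw_k\quad\text{for all }k .$$

If also $j\le M<j+1$, then one of six fixed linear forms $\sum b_k\xi_k$, each with $\sum b_k^2\le1$ and $|b_k|\le w_k$, is at least $j$. Put $z_k=C(j+1)w_k$. Exponential tilting gives

$$\Pr\Bigl(\sum b_k\xi_k\ge j,\ \xi_k\ge-z_k\text{ for all }k\Bigr)\le e^{-j^2/2}\prod_k\Phi(z_k+jb_k).$$

Now use $2\Phi(z)\le e^z$ for $z\ge0$, together with (E.2), to obtain

$$\mathrm EU(R)_-^2\le C2^{-m}\sum_{j\ge0}(j+1)^2\exp\{-j^2/2+C(j+1)\sqrt\sigma\}\le2^{-m}e^{C\sigma}.$$

*Lower bound.* Let $G=\{k:K+1\le x_k\le K+2\}$, which has $\sigma+O(1)$ elements. Define the event

$$E_0=\Bigl\{\xi_k\ge C_0\text{ for all }k\in G,\quad\sum_{k\notin G}w_k|\xi_k|\le2\sum_kw_k\Bigr\}.$$

For a sufficiently large constant $C_0$, on $E_0$ we have

$$N-\beta\langle|H|\rangle=\sum_k\sqrt{p_k}\,(x_k\xi_k-\beta|\xi_k|)\ge(cC_0-C)\sqrt\sigma\ge1 .$$

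Independence and Markov's inequality give $\Pr(E_0)\ge e^{-C\sigma}$. Taking $a=-N$ in (3.1) yields

$$U(R)\le-N+\beta\,r(H-\langle H\rangle). \tag{E.3}$$

If every $\xi_k\ge0$, then $r_{\rm ge}(H-\langle H\rangle)\le\langle|H|\rangle$, so $U(R)\le-1$ on $E_0$. The signs of the $\xi_k$ outside $G$ are independent of $E_0$. Hence $D_{\rm ge}\ge2^{-m-1}\Pr(E_0)$. Since $\sigma$ is a constant multiple of $\sqrt m$, the theorem follows. □

**F. Proof of Theorem 4.** Put $\eta=\beta-\beta_0=\lambda/\sigma$. Here $L(h)=-U(-h)$, so $D_{\rm mix}=2\mathrm EU(R)_-^2$. This quantity is nonincreasing in $\beta$ and is at most $K^2$. In proving (a) we may therefore assume that $\lambda\ge1$.

*Upper bound in* (a). Let $\delta=c_1\sqrt\eta\le1$, where $c_1$ is a small constant; note that $\sigma\delta\ge c_1\sqrt\sigma\to\infty$. Let $g$ be $(x-z)/\delta$ clipped to $[-1,1]$, with $z$ chosen so that $\langle g\rangle=0$. Chebyshev's inequality gives $|z|\le3$. For $c_1$ small enough,

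$$\langle g,x\rangle\ge\langle|x-z|\rangle-\delta\langle I(|x-z|<\delta)\rangle\ge1/\beta_0-C\delta^2\ge1/\beta .$$

Thus $\psi=g/\langle g,x\rangle$ lies in $\Psi$, and $|\psi|\le\beta/2$ on $\{|x-z|\le\delta/2\}$. This set contains at least $\sigma\delta/4$ disjoint triples of consecutive classes.

Let $e_j$ vanish off the $j$th triple, with $p_\pi e_j=(c_2/\sigma)(1,-2,1)$ on it. Each $e_j$ is orthogonal to $1$ and $x$. For a small constant $c_2$ we have $|e_j|\le1/2$ and $\|e_j\|\ge c/\sqrt\sigma$. Every function $\psi+\sum_j\pm e_j$ belongs to $\Psi$, so Lemma 1 gives

$$\mathrm EU(R)\ge\sum_j\mathrm E|\langle e_j,H\rangle|\ge c\delta\sqrt\sigma\ge c\sqrt\lambda .$$

By Lemma 1 again, $U(R)$ is a $K$-Lipschitz function of $(\xi_k)$. The Gaussian concentration inequality ([2], Theorem 5.6) states that such a function falls $t$ or more below its mean with probability at most $\exp\{-t^2/(2K^2)\}$. Integration gives $D_{\rm mix}\le Ce^{-c\lambda}$.

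*A representation of $U$.* Substituting $u=-a-N$ in (3.1), we obtain

$$U(R)=\inf_{u,b}\{\beta\langle|H+ux-b|\rangle-u\}-N. \tag{F.1}$$

Let $u>0$ and $|z|\le1/2$. Let $g_z=\mathrm{sign}(x-z)$, with any value in $[-1,1]$ where $x=z$, and put $t_k=u\sqrt{p_k}\,|x_k-z|$. Then

$$\langle|H+u(x-z)|\rangle=u\langle|x-z|\rangle+\langle g_z,H\rangle+Q,\qquad Q=\sum_kQ_k. \tag{F.2}$$

The $Q_k$ are independent and satisfy $0\le Q_k\le2\sqrt{p_k}(|\xi_k|-t_k)_+$. When $x_k\ne z$, we have exactly $Q_k=2\sqrt{p_k}\{-g_z(k)\xi_k-t_k\}_+$.

We claim that, for $A\ge1$,

$$\sum_{|x_k|\ge A}\sqrt{p_k}\min(1,t_k^{-2})\le\frac{C\sigma}{uA},\qquad\sum_k\sqrt{p_k}\min(1,t_k^{-2})\le C\Bigl(\frac\sigma u+\frac1{\sqrt\sigma}\Bigr). \tag{F.3}$$

For the first inequality, put $y_k=uA\sqrt{p_k}/2\le t_k$. Each term is at most $2(uA)^{-1}\min(y_k,1/y_k)$, and by (E.1) these minima sum to at most $C\sigma$. For the second, it remains to consider $|x_k|<1$. There $p_k$ is of order $1/\sigma$ and the $x_k$ have spacing $1/\sigma$, so $\sum\min(1,t_k^{-2})\le2+C\sigma^{3/2}/u$. This proves (F.3).

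*Lower bound in* (a). Take $z=z_0=x(k_0)$, which tends to zero, and take $g_z=\psi_{\rm med}/\beta_0$ and $u=\sigma/\sqrt\lambda$. By (F.1) and (F.2),

$$U(R)\le\sqrt\lambda+\langle g,H\rangle+KQ,\qquad g=(\beta/\beta_0)\psi_{\rm med}-x .$$

Here $|g|\le K+|x|$ and $c\le\|\psi_{\rm med}-x\|\le\|g\|\le K+1$.

Let $\Pr'$ be the law under which $H$ is shifted by $-sg$, where $s=C_1\sqrt\lambda$. By (E.2), each $\xi_k$ is shifted by at most $CC_1\sqrt\eta$. Suppose that this is at most one. Since $\mathrm E(|Z|+1-t)_+\le C\min(1,t^{-2})$, (F.3) gives $\mathrm E'Q\le C\sqrt\lambda$, with $C$ independent of $C_1$. By the inequalities of Markov and Chebyshev, with $\Pr'$-probability at least $1/2$,

$$U(R)\le C\sqrt\lambda-s\|g\|^2 .$$

Choose $C_1$ so that the right side is at most $-1$. Then choose $\eta_0>0$ so that the shifts are at most one whenever $\eta\le\eta_0$. The likelihood ratio of $\Pr'$ to $\Pr$ has second moment $\exp(s^2\|g\|^2)$, so the Cauchy–Schwarz inequality gives

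$$\Pr\{U(R)\le-1\}\ge\tfrac14\exp(-s^2\|g\|^2)\ge\tfrac14e^{-C\lambda}.$$

If instead $\eta>\eta_0$, use (E.3) and $r_{\rm mix}(H-\langle H\rangle)\le\langle|H|\rangle$. These give $D_{\rm mix}\ge\Pr(E_0)\ge e^{-C\sigma}\ge e^{-C\lambda/\eta_0}$, which completes (a).

*Proof of* (b). Suppose first that $\lambda_0>0$. The variable $W=\langle\psi_{\rm med}-x,H\rangle$ is centered normal, with variance tending to $\nu^2$. By (F.1), $U(R)-W$ is the infimum over $\mathbb R^2$ of the convex function

$$F_m(v,\omega)=\beta\langle|H+\sigma v(x-z_0)-\sqrt\sigma\,\omega|\rangle-\sigma v-\langle\psi_{\rm med},H\rangle .$$

Fix $v>0$ and $\omega$, and put $u=\sigma v$ and $z=z_0+\omega/(v\sqrt\sigma)$. By (F.2),

$$F_m(v,\omega)=u\{\beta\langle|x-z|\rangle-1\}+\langle\beta g_z-\psi_{\rm med},H\rangle+\beta Q. \tag{F.4}$$

The local limit theorem gives

$$\langle|x-z|\rangle-\frac1{\beta_0}=\int_{z_0}^z\{2\langle I(x\le y)\rangle-1\}\,dy=\phi(0)(z-z_0)^2+o(1/\sigma).$$

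The first term of (F.4) therefore tends to $v\lambda_0/\beta_\infty+\omega^2/(2v)$. The second tends to zero in probability, since $\|\beta g_z-\psi_{\rm med}\|\to0$.

For the third term, (E.2) and (F.3) give

$$\mathrm{Var}\,Q\le C\sum_kp_k\min(1,t_k^{-2})\to0 .$$

Apart from at most one negligible term, $\mathrm EQ_k=2\sqrt{p_k}\,\Gamma(t_k)$, where $\Gamma(t)=\mathrm E(Z-t)_+$ and $\int_0^\infty\Gamma=1/4$. We split the sum into three ranges. The classes with $|x_k|\ge A$ contribute at most $C/(vA)$, by (F.3). Those with $\varepsilon<|x_k|<A$ contribute $o(1)$, because there are $O(\sigma)$ of them and their $t_k$ are of order $\sqrt\sigma$. On $|x_k|\le\varepsilon$, the ratio of $p_k$ to $\bar p=\phi(0)/\sigma$ is uniformly close to one when $\varepsilon$ is small and $m$ is large. With $p_k$ replaced by $\bar p$, this part is a Riemann sum of mesh $v\sqrt{\bar p}\to0$, with limit

$$\frac4v\int_0^\infty\Gamma=\frac1v .$$

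Since $\Gamma$ is monotone, the replacement changes the upper and lower limits by factors which tend to one as $\varepsilon\to0$. Letting $\varepsilon\to0$ and $A\to\infty$ gives $\mathrm EQ\to1/v$. Hence, in probability,

$$F_m(v,\omega)\to\frac{v\lambda_0}{\beta_\infty}+\frac{\beta_\infty}{v}+\frac{\omega^2}{2v}.$$

The limit has the unique minimizer $(\beta_\infty/\sqrt{\lambda_0},0)$ and minimum value $2\sqrt{\lambda_0}$. Random convex functions which converge pointwise in probability on an open convex set converge uniformly in probability on its compact subsets (Pollard [15]; for the deterministic statement see [16], Theorem 10.8). With probability tending to one, $F_m$ is therefore larger on a small circle about the minimizer than at its center. By convexity, its infimum over $\mathbb R^2$ is then attained inside the circle. Thus $U(R)-W\to2\sqrt{\lambda_0}$ in probability, and by symmetry $L(R)-W\to-2\sqrt{\lambda_0}$.

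These limits also hold when $\lambda_0=0$, because $[L(R),U(R)]$ contains $W$ and increases with $\beta$. In all cases,

$$\Delta(R)=\mathrm{sign}(W)\bigl(|W|-2\sqrt{\lambda_0}\bigr)_++o_p(1).$$

Since $|\Delta(R)|\le|W|$, the second moments converge as well. □
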